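\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\bT{{\mathbf T}}
\def\one{{\mathbf 1}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cD{{\mathcal D}}
\def\cU{{\mathcal U}}
\def\Sh{{\rm Sh}}

\title{Linear relations in commutative thermodynamic semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A binary information measure $S$ deforms tropical addition into the addition of a thermodynamic semiring. Associativity of this addition is known to single out the Shannon entropy. We show that an arbitrary linear relation among iterated sums is almost as restrictive. Let $S$ be bounded and symmetric, and fix a positive temperature. Unless the closed concave envelope of $S$ is a nonnegative multiple of the Shannon entropy plus a constant, the $(2n-3)!!$ ways of adding $n$ distinct variables are linearly independent functions on $\R^n$, for every $n\geq 2$, even modulo sums of functions of fewer variables. In the remaining cases we list all linear relations. No continuity, concavity or identity axiom is assumed.
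\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The Shannon entropy $\Sh(p)=-p\log p-(1-p)\log(1-p)$ entered geometry in characteristic one through the Witt construction of Connes and Consani \cite{Co}, \cite{CC}, where it is forced by the axioms for addition. Marcolli and Thorngren \cite{MT} extended the construction to an arbitrary information measure $S:[0,1]\to\R$. At temperature $T$, the addition of their thermodynamic semiring is
\begin{equation}\label{add}
x\oplus_{S,T}y=\inf_{0\leq p\leq 1}\bigl(px+(1-p)y-TS(p)\bigr).
\end{equation}
(They let $p$ run over the rationals, which gives the same operation for continuous $S$.) For continuous concave $S$, their basic theorem says that this addition is commutative, unital and associative exactly when $S$ is a multiple of $\Sh$; see Theorems 3.1 and 4.2 of \cite{MT}.

\smallskip

Without associativity, a sum of $n$ terms depends on a binary tree, which is read in \cite{MT} as a strategy in a guessing game. Proposition 10.11 of \cite{MT} shows that, for a commutative measure with identity, an equality between two trees either follows from commutativity or implies associativity. Such equalities therefore cannot describe other entropies, and \S 10.4 of \cite{MT} proposes to consider linear combinations of trees instead.

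\smallskip

Our purpose is to determine all these linear relations for commutative measures. We assume only that $S$ is bounded, that $S(p)=S(1-p)$, and that $0<T<\infty$. The operation depends on $S$ through its least upper semicontinuous concave majorant $\hat S$. We prove that a nontrivial linear relation, in any number of variables, forces
\[ \hat S=\gamma\,\Sh+\kappa \qquad (\gamma\geq 0,\ \kappa\in\R), \]
and we list the relations in that case. In particular, for commutative measures with identity, the associative law in the theorem of \cite{MT} can be replaced by the existence of any nontrivial linear relation among trees.

\smallskip

We fix notation in \S\ref{prelim}. In \S\ref{mainsec} we state the classification, Theorem \ref{main}, and treat the Shannon cases. The rest of the proof is divided according to how a sum responds to a summand that is far from optimal. In \S\ref{threshold} such a summand is ignored beyond a finite threshold, and we isolate a tree by an extremal argument. If there is no threshold, we show in \S\ref{regular} that a relation forces the addition to be analytic and to obey a differential equation at infinity. We then rule out subexponential decay in \S\ref{slow}, and show in \S\ref{fast} that exponential decay leads to the Shannon entropy. Consequences and examples are in \S\ref{conseq}, and the last section describes the limits of the result.

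\subsection{Equalities of trees and linear relations}

In multiplicative notation, the classification of associative homogeneous operations goes back to Bohnenblust \cite{Bohn}. Mensch and Blondel \cite{MeBl} gave a version for maxima smoothed by separable regularizers. Huang and Lehtonen proved that, for any commutative nonassociative operation with an identity element, distinct unordered trees define distinct operations \cite[Theorem 4.3.1]{HL}. This is the closest general result we know. They also counted the operations generated by the arithmetic mean, which correspond to vectors of leaf depths, and Molnar \cite{Mol} did the same for the operation computing the height of a tree. The same vectors appear in Theorem \ref{main}(2). Marcolli and Berwick \cite{MB} use the semiring of the second R\'enyi entropy to encode syntactic trees faithfully in a function space.

\smallskip

Linear independence does not follow formally from distinctness. The theorem of Huang and Lehtonen applies to a commutative unital nonassociative algebra of finite dimension $d$, yet its $n$-fold products span a space of dimension at most $d^{n+1}$, which is eventually far below $(2n-3)!!$. Inversion of the Legendre transform, the main tool of \cite{MT}, does not apply either, since that transform is not linear. Indeed, the entropies $S_\bT$ attached to trees in \cite{MT} always satisfy linear relations, such as
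\[ S_{L\oplus R}+S_{L'\oplus R'}=S_{L\oplus R'}+S_{L'\oplus R}, \]
where $L,L'$ have the same leaves, as do $R,R'$.

\section{Preliminary notions}\label{prelim}

Throughout, $S$ is bounded and symmetric and $0<T<\infty$. The substitution $x\mapsto -Tx$ does not affect linear relations, and it turns \eqref{add} into
\[ x\oplus y=\sup_{0\leq p\leq 1}\bigl(px+(1-p)y+S(p)\bigr). \]
We use this form from now on. Variables are real, and sums and scalar multiples of functions are the ordinary ones.

\subsection{The successor function}

The successor function $t\mapsto t\oplus 0$ of \cite[\S 9]{MT} is convex, nondecreasing and bounded below. Let $\kappa$ be its limit at $-\infty$, and put $g(t)=(t\oplus0)-\kappa$. Then
\begin{equation}\label{g}
x\oplus y=\kappa+y+g(x-y),\qquad g(t)=t+g(-t),\qquad \lim_{t\to-\infty}g(t)=0 .
\end{equation}
In particular $g$ is $1$-Lipschitz and $g(t)\geq\max(t,0)$. By Legendre duality, $\hat S=\gamma\,\Sh+\kappa$ is equivalent to
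\begin{equation}\label{Shg}
g(t)=\gamma\log(1+e^{t/\gamma})\ \text{ if }\gamma>0,\qquad g(t)=\max(t,0)\ \text{ if }\gamma=0 .
\end{equation}

\subsection{Guessing trees}

A {\em tree on} a finite set $N$ is an unordered rooted full binary tree whose leaves are labelled bijectively by $N$. For $|N|=n\geq2$ there are $(2n-3)!!$ of them. A {\em subtree} consists of a vertex and all its descendants. Its set of leaves is a {\em clade}, and a subtree with two leaves is a {\em cherry}. We write $d_i(\bT)$ for the depth of the leaf $i$.

We use the same letter for a tree and for the function on $\R^N$ obtained by placing $x_i$ at the leaf $i$ and $\oplus$ at each internal vertex. If an internal vertex $v$ has children $L,R$, taken in some order, we put $u_v=L-R$.

When $g$ is differentiable, the derivative $b_v$ of $\bT$ with respect to the value at a vertex $v$ is the product of the numbers $g'(U-U')\in[0,1]$. Here $U$ runs over the proper subtrees containing $v$, and $U'$ is the sibling of $U$. When $g$ is $C^2$, induction on the tree gives
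\begin{equation}\label{hess}
\partial_i\partial_j\bT=\sum_v b_v\,g''(u_v)\,\partial_iu_v\,\partial_ju_v .
\end{equation}

A {\em combination} is a sum $f=\sum c_\bT\bT$ over the trees on one set $N$. Its {\em support} consists of the trees with $c_\bT\neq0$, and it is {\em nontrivial} if the support is nonempty. A {\em relation} is a nontrivial combination which is constant as a function.

Given a nontrivial combination with $|N|\geq2$, choose $A$ maximal under inclusion among the proper clades of the trees in the support, and put $B=N\setminus A$. We call $(A,B)$ a {\em maximal split}. Every tree of the support having $A$ as a clade has the form $L\oplus R$, with $L$ on $A$ and $R$ on $B$, and there is at least one such tree.

\subsection{Mixed differences}

For a box $Q=\prod_{i\in N}[a_i,b_i]$, let $\Delta_Qf$ be the result of taking the difference of $f$ between $b_i$ and $a_i$ in every variable. It vanishes if $f$ is independent of one variable on $Q$. We say that $f$ is {\em degenerate at} $x$ if $\Delta_Qf=0$ for all boxes in some neighborhood of $x$.

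\begin{lem}\label{const}
A combination $f$ is constant if it is independent of one variable, or more generally if $\Delta_Qf=0$ for all $Q$.
\end{lem}

\begin{proof}
Put $\sigma=\sum c_\bT$. By \eqref{g},
\[ f(x)-\sigma x_i\longrightarrow\kappa\sum c_\bT d_i(\bT)\qquad\text{as }x_i\to+\infty . \]
If $f$ is independent of $x_i$, then $\sigma=0$ and $f$ equals this constant. Now suppose that the mixed differences in a set $J$ of at least two variables vanish identically, and let $i\in J$. The mixed differences in $J\setminus\{i\}$ are independent of $x_i$ and tend to zero as $x_i\to+\infty$, so they vanish too. Repeating this reduces the second assertion to the first.
\end{proof}

\section{Linear relations among guessing trees}\label{mainsec}

\begin{thm}\label{main}
Let $S:[0,1]\to\R$ be bounded, with $S(p)=S(1-p)$, and let $0<T<\infty$. Let $n\geq2$, and let $f=\sum c_\bT\bT$ be a real linear combination of the operations defined by the trees on $\{1,\dots,n\}$.
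\begin{enumerate}
\item Suppose that $\hat S$ is not of the form $\gamma\,\Sh+\kappa$ with $\gamma\geq0$ and $\kappa\in\R$. If $f$ is, on all of $\R^n$, a finite sum of functions each of which omits a variable, then all $c_\bT$ vanish. In particular, the $(2n-3)!!$ operations are linearly independent.
\item If $\hat S=\gamma\,\Sh+\kappa$ with $\kappa\neq0$, then $f=0$ if and only if $\sum_{d(\bT)=d}c_\bT=0$ for every vector $d=(d_1,\dots,d_n)$ of leaf depths.
\item If $\hat S=\gamma\,\Sh$, then $f=0$ if and only if $\sum c_\bT=0$.
\end{enumerate}
\end{thm}

For example, with five variables the operations span a space of dimension $105$, $75$ or $1$, and no other value occurs.

\begin{proof}[Proof of (2) and (3)]
By \eqref{Shg} and induction on the tree,
\[ \bT(x)=\gamma\log\sum_i e^{(x_i+\kappa d_i(\bT))/\gamma}\quad\text{or}\quad \bT(x)=\max_i\bigl(x_i+\kappa d_i(\bT)\bigr), \]
according as $\gamma>0$ or $\gamma=0$. This gives (3) and the sufficiency in (2).

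Let $\kappa\neq0$. Since $\sum_i2^{-d_i}=1$, distinct depth vectors do not differ by a multiple of $\one=(1,\dots,1)$. For $\gamma>0$, their functions are therefore multiples of logarithms of pairwise nonproportional linear forms in $X_i=e^{x_i/\gamma}$. The $X_1$-derivatives are rational functions with poles on distinct hyperplanes, so they are linearly independent.

For $\gamma=0$, the function attached to $d$ is degenerate off the line $-\kappa d+\R\one$. It is not degenerate at $-\kappa d$, since its mixed difference on $-\kappa d+[0,\delta]^n$ is $\pm\delta$. These lines are disjoint, and independence follows again.
\end{proof}

By Lemma \ref{const}, part (1) amounts to saying that there is no relation unless $g$ is as in \eqref{Shg}. This is proved in Propositions \ref{thrprop}, \ref{slowprop} and \ref{fastprop}.

\section{Entropies with a threshold}\label{threshold}

\begin{prop}\label{thrprop}
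If $g$ has a zero and is not the function $\max(t,0)$, then there is no relation.
\end{prop}

The zero set of $g$ is $(-\infty,-a]$ for some $a>0$. After rescaling the variables we may take $a=1$. Then $g(1)=1$, and convexity gives
\begin{equation}\label{chord}
0<g(u)\leq(1+u)/2\qquad(-1<u\leq1).
\end{equation}
If $|u_v(x)|>1$ at some vertex, then near $x$ the tree is independent of the variables of the child with the smaller value. It is therefore degenerate at $x$.

Label the leaves by positive integers. At each internal vertex we call one child {\em upper} and the other {\em lower}. The lower child is the one containing the largest label, with one exception: if $\kappa\neq0$, a child containing the leaf $1$ is always upper. We take $u_v=L-R$ with $L$ upper and $R$ lower. A {\em corner} of $\bT$ is a point where all $u_v$ equal $1$. Corners exist, by induction: take corners of the two children and add a constant to the variables of one of them.

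\subsection{An extremal corner}

\begin{lem}\label{corner}
For any nonempty family of trees on $N=\{1,\dots,n\}$, there is a corner $x^*$ of one of them such that every tree of the family either has $x^*$ as a corner or is degenerate at $x^*$.
\end{lem}

\begin{proof}
Put $m_i=2^i$ for $i\geq2$. Put $m_1=0$ if $\kappa=0$, and $m_1=-\sum_{i\geq2}m_i$ otherwise. Write $m_U$ for the total weight of the leaves of $U$. At every internal vertex, $m_R>\max(m_L,0)$. Define
\[ \Lambda(x)=m_N\max_ix_i-\sum_im_ix_i . \]
For every tree we have
\[ \Lambda(x)\leq\sum_im_i(\bT(x)-x_i)=\sum_v\bigl(m_L(\kappa+g(-u_v))+m_R(\kappa+g(u_v))\bigr), \]
where the equality comes from telescoping along the paths to the leaves. If $\kappa\neq0$, the inequality is an equality because $m_N=0$. If $\kappa=0$, it follows from $\bT(x)\geq\max x_i$, and it is an equality at corners.

For $|u|\leq1$, \eqref{chord} gives $g(u)+g(-u)\leq1$, so that
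\[ m_Lg(-u)+m_Rg(u)\leq m_R-(m_R-m_L)g(-u)\leq m_R . \]
The left side equals $m_R$ exactly when $u=1$. Hence, on the set where all $|u_v|\leq1$,
\[ \Lambda(x)\leq\Lambda_\bT:=\sum_v\bigl(\kappa(m_L+m_R)+m_R\bigr), \]
with equality exactly at the corners of $\bT$. Now take for $x^*$ a corner of a tree that maximizes $\Lambda_\bT$ in the family.
\end{proof}

\subsection{Trees with a common corner}

Proposition \ref{thrprop} follows by applying Lemma \ref{corner} to the support of a combination, and then the next lemma.

\begin{lem}
A nontrivial combination $f$ of trees with a common corner $x^*$ is not degenerate at $x^*$. Here, if $\kappa\neq0$, we assume that $1$ is one of the labels.
\end{lem}

\begin{proof}
Write $x=x^*+\xi$ with $|\xi_i|\leq1/2$, and put $\xi_U=U(x)-U(x^*)$ for each subtree $U$. Then $\xi_{L\oplus R}=\xi_L*\xi_R$, where
\[ a*b=a+h(b-a),\qquad h(s)=g(s-1). \]
This operation is nondecreasing in both arguments. If $b\leq a$, then $a*b=a$. If $b>a$, then $a<a*b\leq(a+b)/2$, and in this range the operation is strictly increasing in both arguments.

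The {\em leader} of a subtree is the leaf reached by always passing to the upper child. The value $\xi_U$ is at least the coordinate of the leader and at most the largest coordinate in $U$. All trees of the support have the same leader $r$. It is $1$ if $\kappa\neq0$, and it is the index of the unique largest coordinate of $x^*$ if $\kappa=0$. We argue by induction on the number of leaves, the case of one leaf being clear.

\smallskip

{\em Case 1: every cherry of every tree of the support contains $r$.} Each tree is then of the form $(\cdots(x_r\oplus x_{i_1})\oplus\cdots)\oplus x_{i_k}$. If $\kappa=0$ we have $i_1<\dots<i_k$. If $\kappa\neq0$ we have $x^*_{i_l}=x_r^*+(l-1)\kappa-1$. In both cases the order is determined, so the support is a single tree.

Take a small $s_1>0$, put $s_{l+1}=h(s_l)$, and consider the box with vertices $\xi_r\in\{0,s_1\}$, $\xi_{i_l}\in\{0,s_l\}$. If a coordinate other than $\xi_{i_k}$ is nonzero at a vertex, the upper child of the root has value at least $s_k$, and the difference in $\xi_{i_k}$ vanishes. Otherwise that difference is $h(s_k)$. The mixed difference of the tree is thus $\pm h(s_k)\neq0$.

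\smallskip

{\em Case 2: some cherry avoids $r$.} Among all such cherries $\{i,j\}$, $i<j$, in trees of the support, choose one with $j$ minimal. For small $s>0$ put $a=-h(s)<0$ and $b=s-h(s)>0$, so that $a*b=0$. We freeze $\xi_j$ and regard the trees as functions of the other variables, near the point $\zeta$ where $\xi_i=a$ and the remaining coordinates vanish.

{\em With $\xi_j=a$, every tree of the support is degenerate at $\zeta$.} Let $U$ be the largest subtree that contains $i$ and has leader $i$ or $j$. It is a lower child, and $\xi_U<0$. The leader of its sibling is neither $i$ nor $j$, so the sibling has nonnegative value. The tree is therefore locally independent of $\xi_i$.

{\em With $\xi_j=b$, a tree of the support which is not degenerate at $\zeta$ contains the cherry $\{i,j\}$.} In such a tree, $\xi_R\geq\xi_L$ at every internal vertex. Indeed, this is automatic if $R$ is the leaf $j$, since $b$ is the largest coordinate, and otherwise its failure would give degeneracy. Let $U$ be the largest subtree with leader $i$. It is a lower child whose sibling has nonnegative value. Thus $\xi_U\geq0$, which forces $j$ to lie in $U$.

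Let $V\subset U$ be the smallest subtree containing $i$ and $j$. Its upper child $V_1$ contains $i$, and its lower child $V_2$ contains $j$. Inside $V_2$, the subtrees containing $j$ have positive value and the others have value zero. So the path from $V$ to $j$ passes only through lower children. Since $r$ is not in $V$, it follows that $j$ is the largest label in $V$. By minimality of $j$, the tree $V_1$ has no cherry, so it is the leaf $i$.

If $V_2$ were not the leaf $j$, we would have $\xi_{V_2}\leq b/2$ and $\xi_V<a*b=0$. The lower children attached between $V$ and $U$ have value zero, so we would get $\xi_U<0$. This contradiction proves the claim.

\smallskip

Suppose now that $f$ is degenerate at $x^*$. For small $s$, the function $f|_{\xi_j=b}-f|_{\xi_j=a}$ is degenerate at $\zeta$. By the two claims, so is $f_1|_{\xi_j=b}$, where $f_1$ is the part of $f$ supported on trees with the cherry $\{i,j\}$.

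Contract this cherry to a leaf labelled $j$. Upper and lower children are preserved, and $f_1$ becomes a nontrivial combination with fewer leaves and a common corner. The coordinate of the new leaf is $\xi_i*b$, and $\xi_i\mapsto\xi_i*b$ maps a neighborhood of $a$ homeomorphically onto a neighborhood of $0$. The contracted combination is therefore degenerate at its corner, contrary to the induction hypothesis.
\end{proof}

\section{Regularity forced by a relation}\label{regular}

In \S\S\ref{regular}--\ref{fast} we assume that $g>0$ everywhere and that there is a relation
\begin{equation}\label{rel}
\sum_\bT c_\bT\bT={\rm const},
\end{equation}
which we choose with the smallest number $n=|N|$ of variables. Clearly $n\geq3$. By convexity and \eqref{g}, the one-sided derivatives of $g$ lie in $(0,1)$. Every tree is thus strictly increasing in each of its variables.

Let $V$ be a subtree, with at least two leaves, of a tree in the support. Contracting $V$ to a new leaf $z$, put
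\[ \Phi_V=\sum_{\bT\supset V}c_\bT\,(\bT/V). \]
This is a nontrivial combination in fewer variables. By minimality and Lemma \ref{const}, {\em the function $\Phi_V$ is not independent of $z$}.

\subsection{Smoothness}

We gain derivatives by integrating out variables. This is a classical method for functional equations; see \cite{Jarai}.

\begin{lem}\label{average}
Let $\bT(\xi,w)$ be a tree in two groups of variables, such that every internal vertex has a variable of $w$ among its descendants. Let $\chi(w)$ be smooth with compact support. Then $I(\xi)=\int\chi(w)\bT(\xi,w)\,dw$ is $C^1$. If $g$ is $C^k$ with $k\geq1$, then $I$ is $C^{k+1}$.
\end{lem}

\begin{proof}
Each $u_v$ is strictly monotone in some variable $w_j$, with $j$ depending on $v$. The convex function $g$ is differentiable outside a countable set, and $g'$ is continuous on its domain. So for each $\xi$ and almost every $w$, all $g'(u_v)$ exist, and the first derivatives of $\bT$ are polynomials in them. Dominated convergence shows that $I$ is $C^1$.

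Now let $g$ be $C^k$. Convolve it with an even nonnegative mollifier to get $g_\epsilon$, and form $\bT_\epsilon$, $I_\epsilon$ and the $u_v$ using $g_\epsilon$. A derivative of $\bT_\epsilon$ of order $k+1$ in $\xi$ has the form
\[ \sum_va_v\,g_\epsilon^{(k+1)}(u_v)+b . \]
Here $a_v$ is a polynomial in the first derivatives of $g_\epsilon$ at the points $u_{v'}$, and $b$ is a polynomial in its derivatives of order at most $k$ at these points. The integral of $\chi b$ converges locally uniformly as $\epsilon\to0$.

If $k\geq2$, then
\[ \int\chi a_v\,g_\epsilon^{(k+1)}(u_v)\,dw=-\int\partial_j\Bigl(\frac{\chi a_v}{\partial_ju_v}\Bigr)g_\epsilon^{(k)}(u_v)\,dw . \]
The right side involves only derivatives of order at most $k$, so it converges locally uniformly.

If $k=1$, substitute $u=u_v$ for $w_j$. The integral becomes $\int A_\epsilon(\xi,u)g_\epsilon''(u)\,du$. Since $u_v$ converges in $C^1$ and its limit has nonzero $w_j$-derivative, the functions $A_\epsilon$ are continuous and converge uniformly, with a common compact support in $u$, when $\xi$ stays in a compact set. The probability measures $g_\epsilon''\,du$ converge weakly to $dg'$. So the integral again converges locally uniformly.

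Thus all derivatives of $I_\epsilon$ up to order $k+1$ converge locally uniformly, and $I$ is $C^{k+1}$.
\end{proof}

Fix a cherry $V=x\oplus y$ of a tree in the support, and let $w$ denote the other variables. We can choose $\chi$ so that $\phi(z)=\int\chi(w)\Phi_V(z,w)\,dw$ is not constant. Integrating \eqref{rel} gives
\begin{equation}\label{intrel}
\phi(x\oplus y)={\rm const}-\sum_{\bT\not\supset V}c_\bT\int\chi(w)\,\bT(x,y,w)\,dw .
\end{equation}
Lemma \ref{average} applies both to $\phi$ and to the right side. Fix $z_0$ with $\phi'(z_0)\neq0$. For every $t$, the point
\begin{equation}\label{point}
y=z_0-\kappa-g(t),\qquad x=y+t
\end{equation}
satisfies $x\oplus y=z_0$. Inverting $\phi$ near $z_0$ in \eqref{intrel}, we see that $g$ is $C^1$ near $t$, and that it is $C^{k+1}$ near $t$ if it is $C^k$ on $\R$. Hence $g$ is smooth.

\subsection{Analyticity}

\begin{lem}\label{analytic}
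The function $g$ is real analytic, and $M_k=\sup_\R|g^{(k)}|$ is finite for every $k\geq1$.
\end{lem}

\begin{proof}
We have $M_1\leq1$, and $|g^{(k)}|$ is even for $k\geq2$. So we take $t\leq0$, choose $(x,y)$ as in \eqref{point}, and let $w$ vary in the support of $\chi$.

For a tree of the support, let $U_1,\dots,U_l$ be the successive siblings along the path from $x$ to the root. Put $q_0=x$, $q_i=q_{i-1}\oplus U_i$ and $u_i=q_{i-1}-U_i$, so that $\bT=q_l$. The variables $y,w$ are bounded and $x$ is bounded above. Consequently $u_2,\dots,u_l$ are bounded, and $g'(u_1)\leq\rho$ for a constant $\rho<1$. These bounds are uniform in $t$, $w$ and $\bT$.

Let $\delta_i(s)$ be the formal Taylor series of the increment of $q_i$ when $x$ is replaced by $x+s$. With $G_u(s)=\sum_{k\geq2}g^{(k)}(u)s^k/k!$, we have $\delta_0=s$ and $\delta_i=g'(u_i)\delta_{i-1}+G_{u_i}(\delta_{i-1})$. The terms of $\delta_l$ of degree at least two are therefore
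\begin{equation}\label{taylor}
b_1G_{u_1}(s)+\sum_{i\geq2}b_iG_{u_i}(\delta_{i-1}),\qquad b_i=\prod_{j>i}g'(u_j).
\end{equation}
Multiply by $c_\bT\chi$, integrate in $w$, and sum over the trees. The result is zero. We examine its coefficient of $s^k$, for $k\geq2$.

For the trees containing $V$, the first terms of \eqref{taylor} contribute $\phi'(z_0)g^{(k)}(t)/k!$ in total. For any other tree, $U_1$ contains some $w_j$, and
\[ \int\chi b_1\,g^{(k)}(x-U_1)\,dw=\int\partial_j\Bigl(\frac{\chi b_1}{\partial_jU_1}\Bigr)g^{(k-1)}(x-U_1)\,dw . \]
This is bounded by $CM_{k-1}$, with $C$ independent of $t$ and $k$. The coefficient of $s^k$ in the remaining terms of \eqref{taylor} is a polynomial in derivatives of $g$ at the bounded arguments $u_2,\dots,u_l$ and in derivatives of orders $1,\dots,k-1$ at $u_1$. By induction on $k$, all $M_k$ are finite.

Now define formal series
\[ m(s)=\sum_{k\geq2}M_k\frac{s^k}{k!},\qquad\theta_1=\rho s+m(s),\qquad\theta_i=\theta_{i-1}+m(\theta_{i-1}). \]
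The series $\theta_i$ majorizes $\delta_i$. The preceding estimates give, coefficient by coefficient,
\[ m(s)\leq C\Bigl(s^2+s\,m(s)+\sum_{i=1}^nm(\theta_i(s))\Bigr). \]
Let $m_K$ be the truncation of $m$ at degree $K$. Replacing $m$ by $m_K$ everywhere, including in the $\theta_i$, does not change the coefficients up to degree $K$. So the inequality holds numerically for $m_K$ and all $s\geq0$.

Fix $\rho<\rho'<1$, and suppose that $0<s\leq1$ and
\begin{equation}\label{boot}
n\,m_K(s)\leq(\rho'-\rho)s .
\end{equation}
By induction, $\theta_i(s)\leq\rho s+i\,m_K(s)\leq\rho's$ for $i\leq n$. Choose $k_0$ with $Cn(\rho')^{k_0}\leq1/4$. Separating the terms of degree less than $k_0$ gives $m_K(\rho's)\leq C_0s^2+(\rho')^{k_0}m_K(s)$. If also $Cs\leq1/4$, we conclude that $m_K(s)\leq C_1s^2$, with $C_1$ independent of $K$.

Choose $0<r\leq\min(1,1/(4C))$ with $nC_1r<\rho'-\rho$. Condition \eqref{boot} holds for small $s$, and we have just shown that equality cannot occur in it for $0<s\leq r$. By continuity it holds at $s=r$, for every $K$. Thus $M_k=O(k!\,r^{-k})$, and $g$ is analytic.
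\end{proof}

We will use Landau's inequality $\|f'\|^2\leq4\|f\|\,\|f''\|$ for supremum norms on a half-line $(-\infty,t]$. Together with Lemma \ref{analytic}, it shows that all derivatives of $g$ tend to zero at $-\infty$. It also shows that each of them decays exponentially if $g$ does.

\subsection{A differential equation at infinity}

\begin{lem}\label{ode}
There are $d\geq1$ and real numbers $t_1,\dots,t_d$ such that the vector $Y(t)=(g^{(j)}(t-t_i))_{1\leq i\leq d,\,0\leq j<d}$ satisfies $Y'=X(Y)$ near $-\infty$, where $X$ is holomorphic near the origin and $X(0)=0$.
\end{lem}

\begin{proof}
Fix a variable $x$, and now let $w$ denote all the others. Let $\cU$ be the set of trees occurring as the sibling of $x$ in the support, and put $d=|\cU|$. The relation reads
\[ \sum_{U\in\cU}\Psi_U\bigl(g(x-U(w)),w\bigr)={\rm const},\qquad\Psi_U(s,w)=\Phi_{x\oplus U}(\kappa+U(w)+s,w). \]
Apart from $z$, the function $\Phi_{x\oplus U}$ involves only variables outside $U$, and $U$ takes all real values. So the analytic function $\partial_s\Psi_U(0,w)$ is not identically zero.

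The difference of two distinct trees of $\cU$ is not constant. This follows from strict monotonicity if their leaf sets differ, and from the minimality of $n$ otherwise. By analyticity, we can choose a point $w^0$ and a direction $\eta$ such that all $\partial_s\Psi_U(0,w^0)$ are nonzero and the numbers $a_U=\partial_\eta U(w^0)$ are distinct. Let the $t_i$ be the values $U(w^0)$.

For $U\in\cU$, apply the operator $\partial_x\prod_{U'\neq U}(\partial_\eta+a_{U'}\partial_x)$ to the relation and set $w=w^0$. The only surviving term with a derivative of $g$ of order $d$ is
\[ \partial_s\Psi_U\bigl(g(x-U(w^0)),w^0\bigr)\,g^{(d)}(x-U(w^0))\prod_{U'\neq U}(a_{U'}-a_U). \]
All other terms are analytic functions of $Y(x)$. We can therefore solve for $g^{(d)}(x-U(w^0))$ when $Y(x)$ is small, and this defines $X$. Since $Y$ and $Y'$ tend to zero, $X(0)=0$.
\end{proof}

\section{Subexponential decay}\label{slow}

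We now send the variables on one side of a maximal split to $-\infty$. Write $\one_A$ for the indicator vector of $A$.

\begin{prop}\label{slowprop}
If $g>0$ and there is a relation, then $g(t)=O(e^{at})$ as $t\to-\infty$, for some $a>0$.
\end{prop}

\begin{proof}
It is enough to prove this for $g'$. Suppose that it fails. Then for each $k\geq1$ there is $\tau_k\leq-k$ with $g'(\tau_k+k)\leq(1+1/k)g'(\tau_k-k)$, since otherwise iteration would give exponential decay. As $g'$ is monotone,
\begin{equation}\label{ratio}
g'(\tau_k+s)/g'(\tau_k)\to1\qquad\text{locally uniformly in }s .
\end{equation}
Let $(A,B)$ be a maximal split for \eqref{rel}. Fix a box $Q=Q_A\times Q_B$ and put
\[ J_\bT(\tau)=\int_{-\infty}^\tau\Delta_{Q+t\one_A}\bT\,dt . \]
We will see that these integrals converge, so that $\sum c_\bT J_\bT(\tau)=0$.

Suppose first that $\bT=L\oplus R$ with $L$ on $A$, and put $u=L-R$. The integrand is $\Delta_Q\,g(t+u)$. Since $\Delta_Q1=\Delta_Qu=0$,
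\[ J_\bT(\tau)=\Delta_Q\int_0^ug(\tau+s)\,ds=\Delta_Q\int_0^u(u-s)g'(\tau+s)\,ds . \]
By \eqref{ratio},
\begin{equation}\label{Jmain}
J_\bT(\tau_k)/g'(\tau_k)\to\Delta_Q(u^2/2)=-\Delta_{Q_A}L\cdot\Delta_{Q_B}R .
\end{equation}

Suppose next that $A$ is not a clade of $\bT$. There are then $i,j\in A$ whose lowest common ancestor $v_0$ has a descendant in $B$. Choose $C$ so that, on $Q+t\one_A$, subtrees contained in $A$ have value at most $t+C/2$ and subtrees meeting $B$ have value at least $-C/2$. Put $\epsilon(t)=g'(t+C)$. By the product formula for first derivatives, $0\leq\partial_lU\leq\epsilon(t)$ whenever $l\in A$ and the subtree $U$ meets $B$.

Only $v_0$ and its ancestors contribute to \eqref{hess}. Each contribution is at most $M_2\epsilon(t)^2$ in absolute value, except that of $v_0$ when one of its children, say $L$, is contained in $A$. That contribution is at most $\epsilon(t)g''(u_{v_0})$ in absolute value. In this case $u_{v_0}=L-R\leq t+C$, and $du_{v_0}/dt\geq1-n\epsilon(t)\geq1/2$ near $-\infty$. Hence, uniformly for $x\in Q$,
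\[ \int_{-\infty}^\tau|\partial_i\partial_j\bT(x+t\one_A)|\,dt\leq M_2\,\epsilon(\tau)\,g(\tau+C)+2\epsilon(\tau)^2=o(\epsilon(\tau)). \]
The mixed difference is a signed sum of integrals of $\partial_i\partial_j\bT$ over rectangles. So $J_\bT(\tau_k)=o(g'(\tau_k))$, by \eqref{ratio}.

Together with \eqref{Jmain}, this gives
\[ \sum_{L,R}c_{L\oplus R}\,\Delta_{Q_A}L\cdot\Delta_{Q_B}R=0 \]
for all $Q_A$ and $Q_B$. By Lemma \ref{const} and the minimality of $n$, the functions $Q_A\mapsto\Delta_{Q_A}L$ are linearly independent, and so are the functions $Q_B\mapsto\Delta_{Q_B}R$. Thus all $c_{L\oplus R}$ vanish, which contradicts the choice of $A$.
\end{proof}

\section{Exponential decay}\label{fast}

The last case contains the Shannon entropy itself. Since $g$ could agree with a function \eqref{Shg} to high order at $-\infty$, the leading term no longer suffices, and we use the whole asymptotic expansion.

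\begin{prop}\label{fastprop}
If $g>0$ and there is a relation, then $g(t)=\gamma\log(1+e^{t/\gamma})$ for some $\gamma>0$.
\end{prop}

We assume for the rest of the section that $g$ is not of this form.

\subsection{Expansions}

An {\em exponential polynomial} is a finite linear combination of functions $t^je^{\mu t}$, with $j\in\Z_{\geq0}$ and $\mu\in\C$. We use the standard fact that it tends to zero at $-\infty$ only if all its exponents $\mu$ have positive real part. In particular, one which tends to zero at both ends of $\R$ is zero.

A function $f$ {\em has an expansion} if, for each $K$, it differs from some exponential polynomial by $O(e^{Kt})$ as $t\to-\infty$. The coefficient of each $t^je^{\mu t}$ is then well defined, and every half-plane $\Re\mu\leq K$ contains finitely many exponents. We call $f$ {\em flat} if its expansion is zero.

Expansions can be added and multiplied, and expansions of functions tending to zero can be substituted into a holomorphic germ at the origin. A convergent power series in finitely many functions $t^je^{\mu t}$ with $\Re\mu>0$ converges absolutely near $-\infty$. It is therefore the sum of its expansion, and it vanishes there if it is flat.

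The first part of the next lemma is the usual successive approximation in Lyapunov's first method.

\begin{lem}\label{expand}
All derivatives $g^{(k)}$, $k\geq0$, have expansions. If $g$ or $e^{\beta g}$, with $\beta\in\C$, has only finitely many exponents, then it is an exponential polynomial on $\R$.
\end{lem}

\begin{proof}
By Proposition \ref{slowprop} and Landau's inequality, the vector of Lemma \ref{ode} satisfies $Y=O(e^{at})$ for some $a>0$. Write $X(Y)=MY+X_2(Y)$, where $M$ is a matrix and $X_2$ vanishes to second order.

Suppose that $Y=E+O(e^{Kt})$, with $K\geq a$ and $E$ a vector of exponential polynomials. This holds for $E=0$ and $K=a$. Then $X_2(Y)-X_2(E)=O(e^{(K+a)t})$. By Taylor's formula, $Y'-MY$ is an exponential polynomial plus $O(e^{(K+a)t})$. Variation of constants in a Jordan basis shows that $Y$ is an exponential polynomial plus $O(e^{(K+a/2)t})$. By induction, $Y$ has an expansion. Each $g^{(k)}(t-t_1)$ is a holomorphic function of $Y(t)$, so it has one too.

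For the second assertion we may take $\beta\neq0$. There is then a function $\tilde g=E$ or $\tilde g=\beta^{-1}\log(1+E)$, with $E$ an exponential polynomial tending to zero at $-\infty$, such that $g-\tilde g$ is flat. Its derivatives are flat by Landau's inequality. Form $\tilde Y$ from $\tilde g$ as $Y$ is formed from $g$. Then $\tilde Y'-X(\tilde Y)$ is flat, and it is a convergent power series of the kind described above. So it vanishes near $-\infty$. Gronwall's inequality now gives
\[ |Y(t_0)-\tilde Y(t_0)|\leq e^{C(t_0-t)}|Y(t)-\tilde Y(t)|\qquad(t\leq t_0) \]
for all sufficiently negative $t_0$. Letting $t\to-\infty$, we find that $g=\tilde g$ near $-\infty$. The assertion follows from the analyticity of $g$.
\end{proof}

\subsection{Exceptional exponents}

Put
\[ \Gamma=\{\beta\in\C:\ e^{\beta g}\text{ is an exponential polynomial}\}. \]
This set contains $0$. For the Shannon entropy, all exponents of $g$ belong to $\Gamma$. Under our assumptions the situation is quite different.

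\begin{lem}\label{except}
Every nonzero element of $\Gamma$ has positive real part. If $F=g$, or if $F=e^{\beta g}$ with $\beta\notin\Gamma$, then $F$ has infinitely many exponents outside $\Gamma$.
\end{lem}

\begin{proof}
The function $g$ is not an exponential polynomial, since its exponents would have positive real part, which is incompatible with $g(t)-g(-t)=t$. So $F$ has infinitely many exponents, by Lemma \ref{expand}. This settles the case $\Gamma=\{0\}$.

Let $0\neq b\in\Gamma$. The function $e^{bg}$ is $1$ plus terms whose exponents have positive real part. Since $e^{bg(t)}=e^{bt}e^{bg(-t)}$, one of these exponents is $b$, and so $\Re b>0$. Also, $e^{bg}$ has a complex zero, for otherwise Hadamard's factorization theorem would make $g$ affine.

Let $q$ be the greatest common divisor of the multiplicities of the zeros, and put $\omega=b/q$. Then $P=e^{\omega g}$ extends to an entire function of exponential type, whose multiplicities have greatest common divisor $1$. Hence $P^\nu$ extends meromorphically to $\C$ only for $\nu\in\Z$.

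We claim that $P$ is an exponential polynomial. (This is a variant of a theorem of Ritt \cite{Ritt}.) Choose $K>\Re\omega$ different from the real parts of all exponents of $P$, and let $E_K$ be the part of the expansion with $\Re\mu<K$. The entire function $e^{-Kt}(P-E_K)$ has exponential type and decays exponentially at both ends of $\R$. Its Fourier transform is real analytic, and has compact support by the Paley--Wiener theorem. So it is zero, which proves the claim. It follows that $\Gamma=\omega\Z_{\geq0}$.

The symmetry $P(t)=e^{\omega t}P(-t)$ gives
\begin{equation}\label{Pform}
P(t)=1+e^{\omega t}+(\text{terms with }0<\Re\mu<\Re\omega).
\end{equation}
If there were no further terms, then $g'=1/(1+e^{-\omega t})$. This would make $\omega$ real and $g$ of the form \eqref{Shg}, which we have excluded. So $P$ has an exponent outside $\omega\Z$.

Let $\sigma$ be the operation on formal expansions that multiplies $t^je^{\mu t}$ by $e^{2\pi i\mu/\omega}$. It commutes with products and with substitution into power series, and it fixes exactly the terms with $\mu\in\omega\Z$. Thus $\tilde P=\sigma P$ is different from $P$, and it also has the form \eqref{Pform}.

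Suppose that $F$ has only finitely many exponents outside $\Gamma$. Then $\sigma F-F$ is an exponential polynomial $E$, whose exponents have positive real part. Near $-\infty$ we obtain
\[ \log\tilde P-\log P=\omega E\qquad\text{or}\qquad\tilde P^\nu-P^\nu=E,\quad\nu=\beta/\omega\notin\Z_{\geq0}, \]
because the left sides are the sums of their expansions. In either case $E\neq0$, since $\tilde P\neq P$.

In the first case, $\omega E'=\tilde P'/\tilde P-P'/P$ holds on $\C$, and the right side tends to zero at $+\infty$ by \eqref{Pform}. This forces $E'=0$ and then $E=0$, a contradiction. If $\nu$ is a negative integer, $E$ itself tends to zero at $+\infty$, and again $E=0$. Finally, if $\nu\notin\Z$, differentiation gives
\[ \nu\Bigl(\frac{P'}{P}-\frac{\tilde P'}{\tilde P}\Bigr)P^\nu=\nu\frac{\tilde P'}{\tilde P}E-E' . \]
The factor in parentheses is not identically zero, because $\tilde P/P$ tends to $1$ at $-\infty$ without being equal to $1$. So $P^\nu$ extends meromorphically to $\C$, which is impossible.
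\end{proof}

\subsection{Separation at the root}

For a finite set $I$, let $\cA_I$ be the unital complex algebra of functions on $\R^I$ generated by all translates of
\[ U,\qquad e^{\mu U}\ \ (\mu\in\C),\qquad g^{(k)}(L-R)\ \ (k\geq0). \]
Here $U,L,R$ are trees on subsets of $I$, with $L$ and $R$ disjoint, and $\cA_\emptyset=\C$. For $f\in\cA_I$, the function $f(x+t\one)$ is an exponential polynomial in $t$, with exponents in a finite set independent of $x$.

We identify tensor products with spans of products of functions of disjoint variables. Put
\[ \cD_I=\sum\cA_C\otimes\cA_D\subset\cA_I, \]
the sum being over the partitions $I=C\sqcup D$ into two nonempty sets. This space is zero if $|I|=1$, and it contains the constants if $|I|\geq2$.

\begin{lem}\label{coeff}
Let $I=A\sqcup B$. For $f\in\cA_I$ and each $x$, the function $f(x+t\one_A)$ has an expansion, and its coefficients, as functions of $x$, lie in $\cA_A\otimes\cA_B$. If $A,B$ are nonempty and $\bT$ is a tree on $I$ in which $A$ is not a clade, then the coefficients of $\bT$ and of $e^{\beta\bT}$ lie in $\cD_A\otimes\cA_B$.
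\end{lem}

\begin{proof}
A tree formed with the constant $\kappa$ is the translate, by $\kappa d(\bT)$, of the same tree formed with $\kappa=0$. The assertions are invariant under translation, so we may take $\kappa=0$. Generators involving only variables of $A$ have finite expansions with coefficients in $\cA_A$.

Let $\bT$ be a tree meeting $B$, let $A_1,\dots,A_l$ be its maximal clades contained in $A$, and put
\[ \cB=\cA_{A_1}\otimes\cdots\otimes\cA_{A_l}\otimes\cA_B . \]
For a subtree $U$ meeting $B$, let $U|_B$ be the tree obtained by pruning the leaves in $A$. We show by induction that $U(x+t\one_A)=U|_B+\epsilon_U$, where $\epsilon_U$ has an expansion with coefficients in $\cB$, whose exponents are nonempty sums of exponents of $g$.

Write $U=R+g(L-R)$, where the child $R$ meets $B$. If $L$ also meets $B$, use the Taylor series of $g$ at $L|_B-R|_B$, with increment $\epsilon_L-\epsilon_R$. Otherwise the leaf set of $L$ is one of the $A_i$. In that case substitute $t+L-R|_B-\epsilon_R$ into the expansion of $g$, and expand the factors $e^{-\mu\epsilon_R}$ in power series. Both computations give coefficients in $\cB$, which completes the induction.

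It follows that $e^{\beta\bT}$ also has coefficients in $\cB$. The same two computations apply to $g^{(k)}(L-R)$, after exchanging $L$ and $R$ by means of \eqref{g} if necessary. This proves the first assertion. If $A$ is not a clade, then $l\geq2$ and $\cB\subset\cD_A\otimes\cA_B$, which proves the second.
\end{proof}

\begin{lem}\label{root}
Let $\psi(s)=s$, or $\psi(s)=e^{\beta s}$ with $\beta\notin\Gamma$. For every nonempty $I$, the functions $\psi(\bT)$, with $\bT$ a tree on $I$, are linearly independent over $\C$ modulo $\cD_I$.
\end{lem}

\begin{proof}
We use induction on $|I|$, for all $\psi$ at once. The case $|I|=1$ is clear. Suppose that
\begin{equation}\label{modD}
\sum_\bT a_\bT\,\psi(\bT)=\sum_{\{C,D\}}f_{C,D},\qquad f_{C,D}\in\cA_C\otimes\cA_D,
\end{equation}
with some $a_\bT\neq0$. Let $(A,B)$ be a maximal split for the trees with $a_\bT\neq0$. If $\psi(s)=s$, put $F=g$ and $\beta=0$. Otherwise put $F=e^{\beta g}$.

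By Lemma \ref{except}, $F$ has exponents outside $\Gamma$ with arbitrarily large real part. Choose one, $\mu$, with $\Re\mu>\Re\beta$, which is not among the finitely many exponents of $f_{A,B}(x+t\one_A)$. Then neither $\mu$ nor $\beta-\mu$ lies in $\Gamma$. Let $\lambda t^je^{\mu t}$, with $\lambda\neq0$, be the term of $F$ with exponent $\mu$ and the highest power of $t$.

Evaluate \eqref{modD} at $x+t\one_A$, and take the coefficient of $t^je^{\mu t}$ modulo
\[ \mathcal J=\cD_A\otimes\cA_B+\cA_A\otimes\cD_B . \]
The term $f_{A,B}$ contributes nothing. Any other partition $\{C,D\}$ divides $A$ or divides $B$. By Lemma \ref{coeff}, applied to $C$ and to $D$, its contribution lies in
\[ \cA_{C\cap A}\otimes\cA_{D\cap A}\otimes\cA_{C\cap B}\otimes\cA_{D\cap B}\subset\mathcal J . \]
The trees in which $A$ is not a clade also contribute elements of $\mathcal J$.

A tree $L\oplus R$ with $L$ on $A$ takes the value $\kappa+R+g(t+L-R)$. By the maximality of $j$, the coefficient in $\psi(L\oplus R)$ is exactly $\lambda e^{\beta\kappa}e^{\mu L}e^{(\beta-\mu)R}$. Hence
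\[ \sum_{L,R}a_{L\oplus R}\;e^{\mu L}\otimes e^{(\beta-\mu)R}=0\quad\text{in }(\cA_A/\cD_A)\otimes(\cA_B/\cD_B). \]
By the induction hypothesis for $\mu$ and for $\beta-\mu$, these tensors are linearly independent. So all $a_{L\oplus R}$ vanish, contrary to the choice of $A$.
\end{proof}

Since $\cD_N$ contains the constants, Lemma \ref{root} with $\psi(s)=s$ contradicts \eqref{rel}. This proves Proposition \ref{fastprop}. Together with Proposition \ref{thrprop}, it completes the proof of Theorem \ref{main}.

\section{The Shannon, R\'enyi and Tsallis entropies}\label{conseq}

Under the entropy axioms of \cite{MT} other than associativity, the classification takes the following form.

\begin{cor}
Let $S$ be continuous, concave and symmetric, with $S(0)=0$, and let $0<T<\infty$. The following are equivalent.
\begin{enumerate}
\item $S=\gamma\,\Sh$ for some $\gamma\geq0$.
\item The addition $\oplus_{S,T}$ is associative.
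\item For some $n\geq2$, some nontrivial linear combination of the tree operations in $n$ variables is a finite sum of functions of fewer variables.
\end{enumerate}
\end{cor}

\begin{proof}
Formula \eqref{Shg} shows that (1) implies (2), and (2) gives an instance of (3). If (3) holds, then $S=\hat S=\gamma\,\Sh+\kappa$ by Theorem \ref{main}, and $\kappa=S(0)=0$.
\end{proof}

In the statistical mechanics of \cite[\S 5]{MT}, the number $\bT(x)$ is the free energy obtained by mixing $n$ species in the order prescribed by $\bT$. One may also choose that order at random.

\begin{cor}\label{random}
Let $S$ be as in Theorem \ref{main}(1). A probability distribution $\pi$ on the trees on $\{1,\dots,n\}$ is determined by its mean free energy $\sum\pi_\bT\bT$, as a function on $\R^n$. This function is symmetric if and only if $\pi$ is invariant under relabelling of the leaves.
\end{cor}

\begin{proof}
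Apply linear independence to the difference of two distributions, and then to the difference between $\pi$ and a relabelling of $\pi$.
\end{proof}

Theorem \ref{main}(1) and Corollary \ref{random} apply to the R\'enyi and Tsallis entropies
\[ \frac{\log(p^\alpha+(1-p)^\alpha)}{1-\alpha},\qquad\frac{p^\alpha+(1-p)^\alpha-1}{1-\alpha}, \]
for every $\alpha>0$ other than $1$. Both are continuous and vanish at $0$, so $\kappa=0$. For $\alpha>1$ we have $0<\hat S(p)\leq Cp$ on $(0,1)$. For $\alpha<1$ we have $\hat S(p)\geq C^{-1}p^\alpha$ near $0$. No multiple of $\Sh$ has either property.

\section{Further perspectives and directions}

\subsection{Polynomial relations}

Linear independence in Theorem \ref{main}(1) cannot be replaced by algebraic independence. For the Tsallis entropy with $\alpha=2$, the tree operations are semialgebraic. The $15$ operations in four variables map $\R^4$ to a semialgebraic subset of $\R^{15}$ of dimension at most four, so they satisfy a polynomial equation. Polynomial relations thus remain a possible way to describe entropies other than Shannon's.

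\subsection{General guessing trees}

The restriction to binary vertices is also needed. The average of the three tree operations in three variables is symmetric, convex and monotone, and it commutes with adding a constant to all variables. By Legendre duality it is the addition attached to a ternary information measure. If ternary vertices with this measure are allowed, as in \cite[\S 10.3]{MT}, there is a linear relation for every $S$.

\subsection{Noncommutative measures}

We have not classified the relations among planar trees for nonsymmetric $S$, such as the negative Kullback--Leibler divergence from a biased distribution. The successor function then has two unrelated tails, which may belong to different cases of the proof. It is natural to ask whether every relation not implied by commutativity forces $\hat S$ to be a multiple of $\Sh$ plus an affine function.

\end{document}
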